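\documentclass{amsart}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MP}{\mathrm{MP}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\title[Short proofs for the rectangular finite free heat flow]{Short proofs of the limit theorems for the rectangular finite free heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cuenca and McSwiggen showed that the roots of a nonnegatively rooted polynomial under the rectangular finite free heat flow, divided by the time, converge to twice the zeros of a Laguerre polynomial. We obtain this theorem, for every monic real polynomial, from one change of variables in the definition of the flow and the intermediate value theorem. We also derive their high-degree limit from a concentration estimate, assuming nonnegative initial roots whose scaled distributions converge weakly, and matrix dimensions and Laguerre parameter asymptotically proportional to the degree. Finally, for the flow defined by their coefficient formula, we give short proofs that nonnegative roots separate at once and that the motion of separated roots describes a mean curvature expansion.
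\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The heat flow on the real line forgets its initial condition. If $X$ is a real random variable and $(B_t)$ is an independent Brownian motion, then
\[
\frac{X+B_t}{\sqrt t}\ \overset{\mathrm{law}}{=}\ \frac{X}{\sqrt t}+B_1 ,
\]
so the rescaled solution tends to a Gaussian. This convergence can be studied through the entropy, but the identity already proves it: running the flow for a long time is the same as shrinking the initial data.

Finite free probability replaces measures by polynomials and convolution by an expected characteristic polynomial \cite{MSS}. Cuenca and McSwiggen \cite{CM} introduced a heat flow in the rectangular version of this theory and found its long-time limit by an entropy argument for the motion of the roots. That motion had been studied by Voit and Woerner \cite{VW} and by Voit \cite{Voit} as a frozen Bessel process, and their proofs of convergence also go through the differential equations for the roots. The main purpose of this paper is to show that the scaling argument suffices here too, with no knowledge of how the roots move.

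Fix integers $m\ge d\ge1$. The \emph{rectangular convolution} of two monic polynomials $p(x)=\sum_{i=0}^d a_ix^{d-i}$ and $q(x)=\sum_{j=0}^d b_jx^{d-j}$ is \cite{GM}
\begin{equation}\label{eq:conv}
(p\boxplus_{d,m}q)(x)=\sum_{i+j\le d}w_{ij}\,a_ib_j\,x^{d-i-j},
\end{equation}
where
\[
w_{ij}=\frac{(d-i)!\,(d-j)!}{d!\,(d-i-j)!}\cdot\frac{(m-i)!\,(m-j)!}{m!\,(m-i-j)!}.
\]
Note that $w_{0j}=1$. If $p$ and $q$ have nonnegative roots, then by \cite[Theorems 1.5 and 2.3]{GM} so does $p\boxplus_{d,m}q$, and it has the equivalent definition
\begin{equation}\label{eq:matrix}
(p\boxplus_{d,m}q)(x)=\E\det(xI-MM^*),\qquad M=A+UBV^*.
\end{equation}
Here $A$ and $B$ are $d\times m$ matrices whose squared singular values are the roots of $p$ and $q$, and $U\in\mathrm U(d)$, $V\in\mathrm U(m)$ are independent and Haar distributed.

For an integer $n\ge0$, the Laguerre polynomial $L^{(n)}_d$ is orthogonal for the weight $x^ne^{-x}$ on $(0,\infty)$, so its zeros $\xi_1>\dots>\xi_d$ are simple and positive \cite[Theorem 3.3.1]{Szego}. The role of the Gaussian is taken by the monic polynomial with roots $2t\xi_1,\dots,2t\xi_d$:
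\begin{equation}\label{eq:G}
G^{[t]}(x)=\sum_{j=0}^d g_j\,t^jx^{d-j},\qquad
g_j=\frac{(-2)^j}{j!}\,\frac{d!}{(d-j)!}\,\frac{(n+d)!}{(n+d-j)!}.
\end{equation}
The \emph{rectangular finite free heat flow} started at $p$ is
\begin{equation}\label{eq:flow}
p(x,t)=\big(p\boxplus_{d,m}G^{[t]}\big)(x),\qquad t\ge0 .
\end{equation}

Two values of $m$ occur in \cite{CM}. The matrix definition in its introduction has $m=n$, whereas its coefficient formula, and the differential equations derived from it, have $m=n+d$. We prove the two limit theorems for general $m$, so that both readings are covered.

\subsection{Overview and main results}

In Section \ref{sec:long} we prove the long-time theorem \cite[Theorem 4.1]{CM}, which we regard as the main theorem of that paper: for every monic real $p$, the ordered roots of $p(x,t)$ are real for large $t$ and satisfy $\rho_k(t)/t\to2\xi_k$. The proof is one paragraph long and uses only \eqref{eq:conv} and \eqref{eq:G}. For $m=n+d$, the same computation gives the next term of the expansion.

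In Section \ref{sec:high} we prove the high-degree theorem \cite[Theorem 4.5]{CM}. We assume that the initial roots are nonnegative, that their scaled distributions converge weakly, and that $n/d$ and $m/d$ have finite positive limits. The argument in \cite{CM} quotes the convergence of the finite convolution to its free counterpart. We prove the convergence that is needed, by comparing the logarithm of \eqref{eq:matrix} with an expected logarithm on the negative axis.

In Sections \ref{sec:dynamics} and \ref{sec:further}, which are independent of Section \ref{sec:asymptotics}, we take $m=n+d$. We show by a Rodrigues formula that nonnegative roots become simple and positive at once, and we recover the mean curvature interpretation of the flow by exhibiting circles on a group orbit. The Calogero--Moser theorem of \cite{CM} is not treated here. No result of \cite{CM} is used in any proof.

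\section{Asymptotics}\label{sec:asymptotics}

\subsection{The long-time limit}\label{sec:long}

In this subsection $d$, $m$ and $n$ are fixed.

\begin{theorem}\label{thm:long}
Let $p$ be a monic real polynomial of degree $d$. For all large $t$, the polynomial $p(x,t)$ has $d$ simple positive roots $\rho_1(t)>\dots>\rho_d(t)$, and
\[
\lim_{t\to\infty}\frac{\rho_k(t)}{t}=2\xi_k,\qquad k=1,\dots,d .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:conv} and \eqref{eq:G}, and because $a_0=w_{0j}=1$,
\begin{equation}\label{eq:scaling}
t^{-d}p(tx,t)=\sum_{i+j\le d}w_{ij}\,a_ig_j\,t^{-i}x^{d-i-j}
\ \xrightarrow[t\to\infty]{}\ \sum_{j=0}^d g_jx^{d-j}=\prod_{k=1}^d(x-2\xi_k).
\end{equation}
Take any $\delta>0$ so small that the intervals $[2\xi_k-\delta,2\xi_k+\delta]$ are disjoint and lie in $(0,\infty)$. The limit in \eqref{eq:scaling} has opposite signs at the two ends of each interval. Hence so does $t^{-d}p(tx,t)$ for all large $t$. This polynomial has degree $d$, so it has exactly one root in each interval and no others. Its roots are the numbers $\rho_k(t)/t$, so $|\rho_k(t)/t-2\xi_k|<\delta$.
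\end{proof}

\begin{remark}
Theorem \ref{thm:long} contains \cite[Theorem 4.1]{CM}, where $p$ has nonnegative roots and $\rho_k$ is written $r_k^2$. The proof there uses root separation, the root equations, the identification of their equilibrium, concavity of a modified entropy and LaSalle's principle. An earlier gradient flow argument is in \cite[Lemma 3.4]{VW}. The shortest earlier route that we know is to combine \cite[Lemmas 3.3 and 3.5]{Voit}, which show that $r_k=\sqrt{2t\xi_k}$ solves the root equations and that two solutions do not move apart. It still requires root separation, the root equations and Stieltjes' relations for the Laguerre zeros.

The scaling symmetry itself is not new. Voit and Woerner compute the leading terms in $t$ of the coefficients \cite[Lemma 3.5]{VW}, and they use the symmetry to prove root separation \cite[proof of Theorem 3.7]{VW}. Our observation is that, applied to the convolution formula, it proves the limit theorem with no further input.
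\end{remark}

Keeping one more term in \eqref{eq:scaling} gives the rate of convergence.

\begin{corollary}\label{cor:rate}
Let $m=n+d$ and $t_0=-a_1/(2dm)$. In the setting of Theorem \ref{thm:long},
\[
\rho_k(t)=2\xi_k\,(t+t_0)+O(1/t),\qquad t\to\infty .
\]
\end{corollary}

\begin{proof}
The left side of \eqref{eq:scaling} is a polynomial $P(x,\varepsilon)$ in $x$ and $\varepsilon=1/t$, and $P(x,0)=G(x)$, where $G=G^{[1]}$. We have $w_{1j}=(d-j)(m-j)/(dm)$ and $-2(d-j)(m-j)g_j=(j+1)g_{j+1}$. Therefore
\[
\partial_\varepsilon P(x,0)=a_1\sum_{j=0}^{d-1}w_{1j}g_jx^{d-1-j}
=t_0\sum_{j=1}^d j\,g_jx^{d-j}=t_0\big(d\,G(x)-xG'(x)\big).
\]
By the implicit function theorem, the simple root $2\xi_k$ of $G$ continues to a root $2\xi_k+2\xi_kt_0\varepsilon+O(\varepsilon^2)$ of $P(\cdot,\varepsilon)$. Now multiply by $t$.
\end{proof}

\begin{remark}
If $p\ne x^d$ has nonnegative roots, then $t_0>0$, so $\rho_k(t)/t-2\xi_k$ has exact order $1/t$. This sharpens the bound $O(t^{-1/2})$ of \cite[Remark 4.2]{CM}. The remainder in Corollary \ref{cor:rate} cannot be improved in general, since for $d=2$ the discriminant of $p(x,t)$ is
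\[
(\rho_1-\rho_2)^2=16(n+2)(t+t_0)^2+\tfrac{n+1}{n+2}\,a_1^2-4a_2
\]
(compare \cite[Example 3.6]{VW}). This example also shows that the faster decay stated in the arXiv version of \cite[Theorem 3.9]{Voit} does not hold in general. The two lemmas of \cite{Voit} mentioned above are not affected.
\end{remark}

\subsection{The high-degree limit}\label{sec:high}

For a polynomial $p$ with roots $\rho_1,\dots,\rho_d\ge0$, write $\mu_p=\frac1d\sum_k\delta_{\rho_k/d}$. Besides \eqref{eq:matrix} and the preservation of nonnegative roots, we use three published facts. The first two describe the limiting objects and are also used in \cite{CM}.

\smallskip
\noindent\emph{(a) Rectangular free convolution} \cite[Section 3]{BG}. Let $d/m\to\kappa\in(0,1]$, and suppose that the empirical eigenvalue distributions of $AA^*/d$ and $BB^*/d$ converge weakly to probability measures $\mu$ and $\nu$ on $[0,\infty)$. Then, with $M$ as in \eqref{eq:matrix}, that of $MM^*/d$ converges weakly in probability to a probability measure depending only on $\mu,\nu,\kappa$. As in \cite{CM}, we take this as the definition of $\mu\boxplus^+_\kappa\nu$.

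\smallskip
\noindent\emph{(b) Laguerre zeros} \cite[Theorem 1]{KM}. If $n/d\to c\in(0,\infty)$, then $\frac1d\sum_k\delta_{\xi_k/d}$ converges weakly to the Marchenko--Pastur law $\MP_c$, which has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$ between $x_\pm=(\sqrt{c+1}\pm1)^2$. Its image under $x\mapsto sx$ is denoted $\MP_{c,s}$.

\smallskip
\noindent\emph{(c) Concentration.} There is an absolute constant $C$ such that, for $m\ge d$, every function $F:\mathrm U(d)\times\mathrm U(m)\to\R$ that is $\Lambda$-Lipschitz for the $\ell^2$-sum of the Hilbert--Schmidt metrics satisfies
\begin{equation}\label{eq:herbst}
\log\E\,e^{F}\le\E F+C\Lambda^2/d .
\end{equation}
This is the logarithmic Sobolev inequality on $\mathrm U(N)$ with constant $6/N$ \cite[Theorem 15]{MM}, combined with tensorization and Herbst's argument \cite[Chapter 5]{Ledoux}.

\smallskip
The roots of \eqref{eq:matrix} are governed by the logarithm of an expected determinant, and the eigenvalues of $MM^*$ by an expected logarithm. On the negative axis the determinant has constant sign, and the two quantities can be compared directly. Below, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm.

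\begin{lemma}\label{lem:log}
For $M=A+UBV^*$ as in \eqref{eq:matrix} and every $y>0$,
\[
0\le\log\E\det(yI+MM^*)-\E\log\det(yI+MM^*)\le\frac{2C\,\|B\|_2^2}{d\,y}.
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. The gradient of $f(M)=\log\det(yI+MM^*)$ is $2(yI+MM^*)^{-1}M$. Its singular values are $2\sigma/(y+\sigma^2)\le y^{-1/2}$, where $\sigma$ runs over those of $M$. Hence $|f(M)-f(M')|\le y^{-1/2}\|M-M'\|_1$. Since $\|XY\|_1\le\|X\|_2\|Y\|_2$, we also have
\[
\|UBV^*-U'BV'^*\|_1\le\|B\|_2\big(\|U-U'\|_2+\|V-V'\|_2\big).
\]
So \eqref{eq:herbst} applies to $F=f(A+UBV^*)$ with $\Lambda^2=2\|B\|_2^2/y$.
\end{proof}

\begin{theorem}\label{thm:high}
Let $d\to\infty$ with $m\ge d$, $d/m\to\kappa\in(0,1]$ and $n/d\to c\in(0,\infty)$. Let $p_d$ be monic of degree $d$ with nonnegative roots, and suppose that $\mu_{p_d}$ converges weakly to a probability measure $\mu$. Then for each $t\ge0$,
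\[
\mu_{p_d(\cdot,t)}\longrightarrow\mu\boxplus^+_\kappa\MP_{c,2t}\qquad\text{weakly.}
\]
\end{theorem}

\begin{proof}
Write $\eta_d=\mu_{p_d(\cdot,t)}$ and $\eta=\mu\boxplus^+_\kappa\MP_{c,2t}$. Represent $p_d(x,t)$ by \eqref{eq:matrix}, and let $\bar\eta_d$ be the expected empirical eigenvalue distribution of $MM^*/d$. By (a) and (b), $\bar\eta_d\to\eta$ weakly.

We have $\|B\|_2^2=-g_1t=2td(n+d)$, and $\E\det(yI+MM^*)=\prod_k(y+\rho_k)$, where the $\rho_k$ are the roots of $p_d(x,t)$. Taking $y=du$ in Lemma \ref{lem:log} and dividing by $d$ gives, for each $u>0$,
\[
0\le\int\log(u+x)\,\eta_d(\mathrm dx)-\int\log(u+x)\,\bar\eta_d(\mathrm dx)\le\frac{4Ct\,(n+d)}{u\,d^2}\longrightarrow0 .
\]
The function $\phi_u(x)=\log(u+x)-\log(1+x)$ is continuous on $[0,\infty)$ and vanishes at infinity. It follows that every vague subsequential limit $\eta'$ of $(\eta_d)$ satisfies $\int\phi_u\,\mathrm d\eta'=\int\phi_u\,\mathrm d\eta$ for all $u>0$. Differentiating in $u$ shows that the Cauchy transforms of $\eta'$ and $\eta$ agree on the negative axis. By analytic continuation and Stieltjes inversion, $\eta'=\eta$. Thus $\eta_d\to\eta$ vaguely, and hence weakly, because $\eta$ has mass one.
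\end{proof}

\begin{remark}
Suppose that $d/n\to\lambda\in(0,1]$. For $m=n$ the limit is $\mu\boxplus^+_\lambda\MP_{1/\lambda,2t}$, as stated in \cite[Theorem 4.5]{CM}. For $m=n+d$ the subscript of the convolution must be read as $\kappa=\lambda/(1+\lambda)$, in agreement with \cite[Main Result III]{Cuenca}. We do not need $\mu$ to have compact support.
\end{remark}

\begin{remark}
The proof in \cite{CM} rests on Gribinski's convergence theorem \cite[Theorem 6.1]{Gribinski}, which Lemma \ref{lem:log} replaces. Cuenca \cite{Cuenca} uses rectangular cumulants and assumes convergence of moments, and Voit and Woerner \cite{VW2} use a recursion for the moments. See \cite{CJ} for related limit theorems for differential operators. Closest in method is the work of Campbell, Perales and Popa \cite[Section 7]{CPP}, who combine asymptotic freeness with the inequality of \cite{MM} to locate the roots of expected characteristic polynomials built from a uniformly bounded matrix and its transpose. In our setting, positivity of $MM^*$ reduces the comparison to Lemma \ref{lem:log}, whose bound does not involve $A$.
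\end{remark}

\section{Root dynamics}\label{sec:dynamics}

From now on $m=n+d$. We give short derivations of \cite[Theorems 2.4, 3.4 and 2.7]{CM}, in that order.

\subsection{The differential operator}

Let $\D=x\partial_x^2+(n+1)\partial_x$, so that $\D x^k=k(n+k)x^{k-1}$. By \eqref{eq:conv} and \eqref{eq:G},
\[
w_{ij}\,g_j\,x^{d-i-j}=\frac{(-2)^j}{j!}\,\frac{(d-i)!\,(m-i)!}{(d-i-j)!\,(m-i-j)!}\,x^{d-i-j}=\frac{(-2\D)^j}{j!}\,x^{d-i}.
\]
Multiplying by $a_it^j$ and summing gives the known formulas \cite{Cuenca,CM}
\begin{equation}\label{eq:pde}
p(x,t)=e^{-2t\D}p(x),\qquad \partial_tp(x,t)=-2\D p(x,t).
\end{equation}

\subsection{Separation of the roots}

The idea is to insert the roots of $p$ one at a time.

\begin{theorem}\label{thm:sep}
If $p$ is monic with nonnegative roots, then the roots of $p(x,t)$ are simple and positive for every $t>0$.
\end{theorem}

\begin{proof}
Put $s=2t$. As operators on polynomials, $[\D,x]=2x\partial_x+n+1$ and $[\D,[\D,x]]=2\D$. Hence
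\[
J:=e^{-s\D}\,x\,e^{s\D}=x-s(2x\partial_x+n+1)+s^2\D=s^2e^{x/s}\,\D\,e^{-x/s}.
\]
Since $e^{-s\D}1=1$, formula \eqref{eq:pde} becomes
\begin{equation}\label{eq:rodrigues}
p(x,t)=p(J)\,1 .
\end{equation}
By induction, it suffices to prove the following: if $a\ge0$ and $q$ is monic with $k\ge0$ roots $0<z_1<\dots<z_k$, then the monic polynomial $Q=(J-a)q$ has $k+1$ distinct positive roots.

Let $h=\sum_i(x-z_i)^{-1}-1/s$ be the logarithmic derivative of $e^{-x/s}q$. Then
\[
Q/q=s^2\big(x(h'+h^2)+(n+1)h\big)-a .
\]
At $y_0=0$ we have $h<0$. For $1\le i\le k$, the function $h$ has a zero $y_i\in(z_i,z_{i+1})$, where $z_{k+1}=\infty$, and $h'(y_i)<0$. So $Q/q<0$ at each of $y_0,\dots,y_k$. Thus $Q$ alternates in sign at these points, and $Q(y_k)<0$. It therefore has a root in each of the $k+1$ intervals $(y_0,y_1),\dots,(y_k,\infty)$.
\end{proof}

\begin{remark}
For $p=x^d$, formula \eqref{eq:rodrigues} is R\'edei's identity for Laguerre polynomials \cite{Redei,Viskov}. The sign count is the classical interlacing argument. Separation was proved in \cite[Theorem 3.7]{VW} with the discriminant, and in \cite{CM} by local splitting of multiple roots together with monotonicity of the entropy.
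\end{remark}

\subsection{Equations of motion}

When the roots $\rho_k=r_k^2$ are simple and positive, differentiating $p(\rho_k(t),t)=0$ and using \eqref{eq:pde} gives
\[
\dot\rho_k=\frac{2\D p}{\partial_xp}(\rho_k,t)=\sum_{j\ne k}\frac{4\rho_k}{\rho_k-\rho_j}+2(n+1).
\]
In terms of $r_1>\dots>r_d>0$, this reads
\begin{equation}\label{eq:ode}
\dot r_k=v_k(r):=\sum_{j\ne k}\Big(\frac1{r_k-r_j}+\frac1{r_k+r_j}\Big)+\frac{n+1}{r_k}.
\end{equation}

\section{A geometric perspective}\label{sec:further}

Let $N=n+d+1$, and let $\mathrm O(d)\times\mathrm O(N)$ act on $\R^{d\times N}$, with the Frobenius metric, by $A\mapsto PAQ^T$. Write $\mathbf h(A)$ for the mean curvature vector at $A$ of the orbit through $A$, that is, the trace of its second fundamental form. Let $E_{ij}$ be the matrix units and put $\Sigma(r)=\sum_{i=1}^d r_iE_{ii}$. The following is \cite[Theorem 5.3]{CM}.

\begin{theorem}\label{thm:mcf}
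Let $A(0)=P\,\Sigma(r(0))\,Q^T$ with $r_1(0)>\dots>r_d(0)>0$. The unique solution of $\dot A=-\mathbf h(A)$ for $t\ge0$ is $A(t)=P\,\Sigma(r(t))\,Q^T$, where the $r_k(t)^2$ are the roots of the flow \eqref{eq:pde} started at $\prod_k(x-r_k(0)^2)$. In particular, the singular values of $A(t)$ satisfy \eqref{eq:ode}.
\end{theorem}

\begin{proof}
We compute $\mathbf h$ at $\Sigma=\Sigma(r)$ from a family of circles $\gamma(\theta)$ in the orbit with $\gamma(0)=\Sigma$. For $i<j\le d$, write the $2\times2$ block $\mathrm{diag}(r_i,r_j)$ as $aI+bS$, where $a=(r_i+r_j)/2$, $b=(r_i-r_j)/2$ and $S=\mathrm{diag}(1,-1)$. Let $R_\theta$ be the rotation by $\theta$. Multiplying the block by $R_{\theta/2}$ on the left and by $R_{\pm\theta/2}$ on the right gives two circles. For $i\le d<j$, rotating columns $i$ and $j$ gives another. At $\theta=0$ we find:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
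\text{moving part of }\gamma&\text{direction of }\gamma'&\gamma''/\|\gamma'\|^2\\ \hline
aR_\theta+bS&E_{ji}-E_{ij}&-(E_{ii}+E_{jj})/(r_i+r_j)\\
aI+bR_\theta S&E_{ji}+E_{ij}&-(E_{ii}-E_{jj})/(r_i-r_j)\\
r_i(\cos\theta\,E_{ii}+\sin\theta\,E_{ij})&E_{ij}&-E_{ii}/r_i
\end{array}
\]
The middle column is an orthogonal basis of the matrices with zero diagonal. Every tangent vector has the form $K\Sigma-\Sigma L$ with $K$ and $L$ skew-symmetric, and so has zero diagonal. Hence the middle column is a basis of the tangent space, and the last column consists of normal vectors. Summing the last column, with $N-d=n+1$ circles of the third kind for each $i$, gives $\mathbf h(\Sigma(r))=-\Sigma(v(r))$.

Since the group acts by isometries, $\mathbf h(P\Sigma(r)Q^T)=-P\Sigma(v(r))Q^T$. By Theorem \ref{thm:sep} and \eqref{eq:ode}, the stated curve solves $\dot A=-\mathbf h(A)$ for all $t\ge0$. It is the only solution, because it stays in the open set of matrices with distinct positive singular values, where $\mathbf h$ is smooth.
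\end{proof}

\begin{remark}
The proof in \cite{CM} computes the volume of the orbit and applies Pacini's formula for the mean curvature. The circles used here are instances of the curvature spheres in the theory of isoparametric submanifolds \cite{PT}. The analogous result for Hermitian matrices is due to Huang, Inauen and Menon \cite{HIM}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG}
F.~Benaych-Georges, \emph{Rectangular random matrices, related convolution}, Probab. Theory Related Fields \textbf{144} (2009), 471--515.

\bibitem{CJ}
A.~Campbell and J.~Jalowy, \emph{P\'olya--Schur problems and free probability}, preprint (2026), arXiv:2605.31356.

\bibitem{CPP}
J.~Campbell, D.~Perales, and M.~Popa, \emph{Approximate finite freeness of matrices from their transposes}, preprint, arXiv:2612.48868.

\bibitem{Cuenca}
C.~Cuenca, \emph{Cumulants in rectangular finite free probability and beta-deformed singular values}, preprint (2024), arXiv:2409.04305.

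\bibitem{CM}
C.~Cuenca and C.~McSwiggen, \emph{The rectangular finite free heat flow}, preprint (2026), arXiv:2606.06859.

\bibitem{Gribinski}
A.~Gribinski, \emph{A theory of singular values for finite free probability}, J. Theoret. Probab. \textbf{37} (2024), 1257--1298.

\bibitem{GM}
A.~Gribinski and A.~W. Marcus, \emph{A rectangular additive convolution for polynomials}, Combinatorial Theory \textbf{2} (2022), no.~1.

\bibitem{HIM}
C.-P. Huang, D.~Inauen, and G.~Menon, \emph{Motion by mean curvature and Dyson Brownian motion}, Electron. Commun. Probab. \textbf{28} (2023), no.~34, 1--10.

\bibitem{KM}
M.~Kornyik and G.~Michaletzky, \emph{On the moments of roots of Laguerre-polynomials and the Marchenko--Pastur law}, Ann. Univ. Sci. Budapest. Sect. Comput. \textbf{46} (2017), 137--152.

\bibitem{Ledoux}
M.~Ledoux, \emph{The concentration of measure phenomenon}, Mathematical Surveys and Monographs, vol.~89, American Mathematical Society, 2001.

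\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Finite free convolutions of polynomials}, Probab. Theory Related Fields \textbf{182} (2022), 807--848.

\bibitem{MM}
E.~S. Meckes and M.~W. Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. \textbf{18} (2013), no.~78, 1--13.

\bibitem{PT}
R.~S. Palais and C.-L. Terng, \emph{Critical point theory and submanifold geometry}, Lecture Notes in Mathematics, vol.~1353, Springer, 1988.

\bibitem{Redei}
L.~B. R\'edei, \emph{An identity for Laguerre polynomials}, Acta Sci. Math. (Szeged) \textbf{37} (1975).

\bibitem{Szego}
G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Viskov}
O.~V. Viskov, \emph{On the L.~B. R\'edei identity for Laguerre polynomials}, Acta Sci. Math. (Szeged) \textbf{39} (1977).

\bibitem{Voit}
M.~Voit, \emph{On the differential equations of frozen Calogero--Moser--Sutherland particle models}, arXiv:2312.02685 (version of December 2023).

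\bibitem{VW}
M.~Voit and J.~H.~C. Woerner, \emph{The differential equations associated with Calogero--Moser--Sutherland particle models in the freezing regime}, arXiv:1910.07888 (version of October 2019).

\bibitem{VW2}
M.~Voit and J.~H.~C. Woerner, \emph{Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions}, Stochastic Process. Appl. \textbf{143} (2022), 207--253.

\end{thebibliography}

\end{document}
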